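\documentclass[12pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tb}{\bar{\vartheta}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Short proofs for the theta function of $G_{n,1/2}$\\ and its spectral radius variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feige and Grinberg studied two upper bounds on the clique number of the random graph $G_{n,1/2}$. For the Lov\'asz theta function, they gave heuristic evidence that its expectation is below $1.55\sqrt n$. For its spectral radius variant, they proved a lower bound of $(3\pi/8-o(1))\sqrt n$. Potechin and Xu later showed, by a long analysis of graph matrices, that the theta function is $(1+o(1))\sqrt n$ with high probability.

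We give short proofs of both theorems. The spectral radius bound follows from one trace identity and the semicircle law, with a smaller failure probability than before. The sharp bound on the theta function follows from weak duality, applied to a random graph and to the complement of a nearby random graph. This proof uses no random matrix theory. It does not construct a certifying matrix, and does not analyze the particular matrices proposed by Feige and Grinberg.
\end{abstract}

\tableofcontents

\section{Introduction}

Lov\'asz~\cite{Lov79} associated with every graph $G$ a number $\vartheta(G)$, the value of a semidefinite program. Write $\bar G$ for the complement of $G$, and $\tb(G)$ for $\vartheta(\bar G)$. The number $\tb(G)$ lies between the clique number and the chromatic number of $G$. Its value on random graphs measures how well the basic semidefinite relaxation can certify the absence of large cliques.

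This paper revisits the work of Feige and Grinberg~\cite{FG25} on $G\sim G_{n,1/2}$, the uniformly random graph on $[n]$. That work has a central claim, an upper bound on $\tb(G)$ that rests there on unproven assumptions. It also has a rigorous theorem, a lower bound on a related parameter $\rb(G)$. We prove the first in its sharp form and the second at full strength. The complete proofs are in Appendices~\ref{app:theta} and~\ref{app:radius}, which are independent of each other.

\subsection{Background on the theta function}

\begin{definition}
For a graph $G$ on $[n]$, let $\mathcal M_G$ be the set of real symmetric $n\times n$ matrices that equal $1$ on the diagonal and on the edges of $G$. Then $\tb(G)$ is the minimum over $M\in\mathcal M_G$ of the largest eigenvalue $\lambda_1(M)$.
\end{definition}

An \emph{orthonormal representation} of $G$ is a family of unit vectors $u_1,\dots,u_n$ such that $\ip{u_i}{u_j}=0$ for distinct nonadjacent $i,j$. We need two facts from~\cite{Lov79}:
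\begin{equation}\label{eq:lovasz}
\tb(G)=\max\sum_{i=1}^n\ip{c}{u_i}^2,
\qquad\qquad
\vartheta(G)\,\tb(G)\ge n .
\end{equation}
The maximum is over orthonormal representations of $G$ and unit vectors $c$.

For $G\sim G_{n,1/2}$, Juh\'asz~\cite{Juh82} proved that $\tb(G)\le(2+o(1))\sqrt n$ with high probability. Feige and Grinberg conjectured that $2$ can be replaced by $1.55$, and their experiments pointed to $1$ as the true constant. Potechin and Xu~\cite{PX26} proved that the constant is $1$. We give a new proof, with an explicit error term for the expectation.

\begin{theorem}\label{thm:theta}
For $G\sim G_{n,1/2}$, as $n\to\infty$,
\[
\sqrt n\le \E\,\tb(G)\le\left(1+O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right)\right)\sqrt n ,
\]
and $\tb(G)=(1+o(1))\sqrt n$ with probability $1-o(1)$.
\end{theorem}

Since $\bar G$ is distributed as $G$, the same holds for $\vartheta(G)$. In particular, for large $n$ the bound $1.55\sqrt n$ holds both in expectation and with high probability.

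\subsection{A related problem: the spectral radius}

Let $\rho(M)$ be the largest absolute value of an eigenvalue of $M$, and let $\rb(G)=\min_{M\in\mathcal M_G}\rho(M)$. The following is Theorem~1.1 of~\cite{FG25}, where the failure probability is $O(n^{-1}\operatorname{polylog} n)$.

\begin{theorem}\label{thm:radius}
For $G\sim G_{n,1/2}$, with probability at least $1-2e^{-\sqrt n}$,
\[
\rb(G)\ge(3\pi/8-o(1))\sqrt n .
\]
\end{theorem}

The proof tests $M$ against the $0/1$ adjacency matrix $B$ of $G$. As $B$ vanishes wherever $M$ is unconstrained, $\tr(MB)=2|E(G)|$ for every $M\in\mathcal M_G$. This trace is at most $\rho(M)$ times the sum of the absolute eigenvalues of $B$, and the semicircle law estimates that sum.

\subsection{Related work}

The only earlier proof of the sharp constant in Theorem~\ref{thm:theta} that we know of is that of~\cite{PX26}. It builds a matrix in $\mathcal M_G$ by an iterative process. To analyze the process, it establishes sharp norm bounds and a form of free independence for a family of graph matrices. With its appendices, that paper runs to more than seventy pages. It yields an explicit certificate, which our argument does not.

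Our starting point is Lov\'asz's identity $\vartheta(G)\tb(G)=n$ for vertex-transitive graphs~\cite{Lov79}. We show that it holds approximately for $G_{n,1/2}$. The exact identity is an ingredient in the work of Chen et al.~\cite{CHHWY26} on random circulant graphs, where the elementary computation that ends Appendix~\ref{app:theta} also appears.

Several of our steps adapt known ideas. The feasible matrices below are the standard semidefinite description of the theta body~\cite{GLS86,LS91}. Lemma~\ref{lem:typical} encodes vectors by random hyperplanes~\cite{GW95,Cha02} and then counts encodings. Short encodings of Gram matrices are studied in~\cite{AK17}, and counting arguments of a similar kind bound the minrank of random graphs~\cite{GRW16,ABGMM18}. Lemma~\ref{lem:smooth} is the usual hypercontractive proof of small-set expansion (see~\cite[Chapter~9]{OD14}), with resampling of vertices in place of independent noise.

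The proof of Theorem~\ref{thm:radius} in~\cite{FG25} also ends by dividing by a sum of absolute eigenvalues, and we take that idea from there. It reaches this point through an auxiliary minimization problem, a bound on the norm of a random sign matrix and the Hoffman--Wielandt inequality. It also uses a rate of convergence in the semicircle law. None of these is needed here. The sum of the absolute eigenvalues of $B$ is known as the energy of $G$, and its typical value was determined by Nikiforov~\cite{Nik07}.

\subsection{Relevant background in probability}

We use four classical results. In the first three, the cube $\{\pm1\}^N$ carries the uniform measure. Graphs on $[n]$ are identified with points of the cube of dimension $\binom n2$.

\begin{fact}[Bounded differences~\cite{McD89}]\label{f:mcd}
If changing one coordinate changes $f$ by at most $b$, then $\Pr[f-\E f\ge t]\le\exp(-2t^2/(Nb^2))$ for $t>0$. The same holds for every product measure.
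\end{fact}

\begin{fact}[Marton's inequality~\cite{Mar96}]\label{f:marton}
Let $\mathcal A\subseteq\{\pm1\}^N$ have measure $p>0$. A uniform point of $\mathcal A$ can be coupled with a uniform point of the cube so that their expected Hamming distance is at most $\sqrt{(N/2)\ln(1/p)}$.
\end{fact}

\begin{fact}[Bonami's inequality~{\cite[Chapter~9]{OD14}}]\label{f:bonami}
If $f(\omega)=\sum_{T\subseteq[N]}\hat f(T)\prod_{e\in T}\omega_e$ is a real function on the cube, then $\sum_T3^{-|T|}\hat f(T)^2\le(\E|f|^{4/3})^{3/2}$.
\end{fact}

The last result is needed only for Theorem~\ref{thm:radius}.

\begin{fact}[Wigner's semicircle law~{\cite[Theorem~2.1.1]{AGZ10}}]\label{f:wigner}
Let $A$ be the $\pm1$ adjacency matrix of $G\sim G_{n,1/2}$, with zero diagonal. For every bounded continuous function $g$,
\[
\E\,\frac1n\sum_{k=1}^n g\left(\frac{\lambda_k(A)}{\sqrt n}\right)\longrightarrow\frac1{2\pi}\int_{-2}^2g(t)\sqrt{4-t^2}\,dt .
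\]
\end{fact}

\subsection{Our approach to the upper bound}

A solution of the maximization problem in~\eqref{eq:lovasz} gives vertex $i$ the weight $x_i=\ip c{u_i}^2$. If $y$ is such a weight vector for $\bar G$, then weak duality says that $\ip xy\le1$. For optimal solutions chosen symmetrically, every $x_i$ and $y_i$ has mean $\E\tb(G)/n$. So if $x$ and $y$ were independent, we would get $(\E\tb(G))^2\le n$ at once.

They need not be independent. However, a rounded copy of $x$ takes only $O(n\log n)$ bits to describe, while $G$ has $\binom n2$ random bits. By Fact~\ref{f:marton}, changing $n^{3/2+o(1)}$ pairs turns $G$ into a random graph $G'$ that is independent of this copy. We take $y$ from the complement of $G'$ instead. Weak duality now has an error term, which comes only from the pairs that were changed.

It remains to make sure that so few pairs cannot matter. This takes two steps.
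\begin{enumerate}
\item A counting argument gives a nearly optimal solution whose matrix has polylogarithmic Frobenius norm. Entries of this matrix that exceed $n^{-0.9}$ are therefore rare.
\item We discard $o(n)$ vertices and average the solution over the edges incident with them. This preserves feasibility exactly, and makes the contribution of the rare entries negligible.
\end{enumerate}

\subsection{Discussion}

Conjectures~1 and~2 of~\cite{FG25} concern two particular matrices in $\mathcal M_G$, built from the eigenvectors of the adjacency matrix. Theorem~\ref{thm:theta} gives the bound on the theta function that the first was designed to certify. We prove nothing about the spectra of these two matrices, and no upper bound on $\rb(G)$. The error term in Theorem~\ref{thm:theta} decays slowly, and is not informative for graphs of the sizes used in experiments. The value $1/2$ of the edge probability is essential to our proof, because we use the fact that $G$ and $\bar G$ have the same distribution.

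\appendix

\section{Upper bound on \texorpdfstring{$\tb(G)$ for $G\sim G_{n,1/2}$}{the theta function}}\label{app:theta}

Throughout this appendix, $n$ is sufficiently large and $L=16\ln n$. We write $\|\cdot\|_F$ for the Frobenius norm, and $X\succeq Y$ when $X-Y$ is positive semidefinite.

\begin{definition}
A symmetric matrix $X$ with diagonal vector $x$ is \textbf{feasible} for a graph $G$ if $X\succeq xx^T$, and $X_{ij}=0$ for distinct nonadjacent vertices $i,j$.
\end{definition}

For a feasible matrix $x_i\ge x_i^2$, so $x_i\in[0,1]$. A principal submatrix of a feasible matrix is feasible for the corresponding induced subgraph. An average of matrices feasible for $G$ is feasible for $G$, because $\E[xx^T]\succeq(\E x)(\E x)^T$.

Let $X$ and $Y$ be feasible for any two graphs on the same vertex set, with diagonals $x$ and $y$. Then $\tr(XY)\ge y^TXy\ge\ip xy^2\ge2\ip xy-1$. Subtracting the diagonal terms of $\tr(XY)$ gives weak duality with an error term:
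\begin{equation}\label{eq:duality}
\ip xy\le1+\sum_{i\ne j}X_{ij}Y_{ij}.
\end{equation}

\subsection{Solutions of small Frobenius norm}

\begin{definition}
A graph on $[n]$ is \textbf{typical} if for each of its orthonormal representations and each $H\subseteq[n]$,
\[
\sum_{i,j\in H}\ip{u_i}{u_j}^2\le L^2|H| .
\]
\end{definition}

\begin{lemma}\label{lem:typical}
A graph $G\sim G_{n,1/2}$ is typical with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Given a set $H$ of $k\ge1$ vertices, an integer $d\ge40\ln n$, and vectors $s_i\in\{\pm1\}^d$ for $i\in H$, define their \emph{pattern} to be
\[
P=\left\{\{i,j\}\subseteq H:\ i\ne j,\ |\ip{s_i}{s_j}|>2\sqrt{d\ln n}\right\}.
\]
For given $k$ and $d$ there are at most $n^k2^{kd}\le2^{2kd}$ patterns. A fixed pattern is contained in $E(G)$ with probability $2^{-|P|}$. Hence, except with probability at most $\sum_{k\ge1}\sum_{d\ge40\ln n}2^{-kd}\le1/n$, every pattern contained in $E(G)$ satisfies $|P|\le3kd$. We show that such a graph $G$ is typical.

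Fix an orthonormal representation, a set $H$ of size $k\ge1$, and $t\in(0,1]$. Let $\nu(t)$ be the number of pairs $i<j$ in $H$ with $|\ip{u_i}{u_j}|\ge t$. Put $d=\lceil40t^{-2}\ln n\rceil$, draw independent standard Gaussian vectors $g_1,\dots,g_d$, and let $s_i=(\sign\ip{g_\ell}{u_i})_{\ell\le d}$. A random hyperplane separates two vectors at angle $\alpha$ with probability $\alpha/\pi$, so
\[
\E\ip{s_i}{s_j}=\frac{2d}\pi\arcsin\ip{u_i}{u_j}.
\]
By Fact~\ref{f:mcd}, $\ip{s_i}{s_j}$ deviates from this mean by more than $2\sqrt{d\ln n}$ with probability at most $2/n^2$. There are fewer than $n^2/2$ pairs, so we can fix an outcome in which no pair deviates by that much. Let $P$ be its pattern.

Nonadjacent pairs have mean $0$, so $P\subseteq E(G)$. For a pair counted by $\nu(t)$, the mean has absolute value at least $2dt/\pi$. This exceeds $4\sqrt{d\ln n}$ because $40>4\pi^2$, so the pair belongs to $P$. Thus $\nu(t)\le3kd\le123\,kt^{-2}\ln n$. We use this for $t\ge n^{-1/2}$, and $\nu(t)\le k^2/2$ for smaller $t$, to get
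\[
\sum_{i,j\in H}\ip{u_i}{u_j}^2=k+4\int_0^1t\,\nu(t)\,dt\le k+\frac{k^2}n+246\,k\ln^2n\le L^2k .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Every typical graph $G$ has a feasible matrix $X$ with $\|X\|_F\le L^4$ and $\tr X\ge\tb(G)-\sqrt n/L$.
\end{lemma}

\begin{proof}
Take $c,u_1,\dots,u_n$ attaining the maximum in~\eqref{eq:lovasz}. Put $a_i=\ip c{u_i}$, $H=\{i:a_i^2>L^3/\sqrt n\}$ and $s=\sum_{i\in H}a_i^2$. Then $|H|\le s\sqrt n/L^3$, and
\[
s^2=\Big(c^T\Big(\sum_{i\in H}u_iu_i^T\Big)c\Big)^2\le\Big\|\sum_{i\in H}u_iu_i^T\Big\|_F^2=\sum_{i,j\in H}\ip{u_i}{u_j}^2\le L^2|H|\le\frac{s\sqrt n}L .
\]
Hence $s\le\sqrt n/L$. Let $w_i=a_iu_i$ for $i\notin H$ and $w_i=0$ for $i\in H$, and let $X$ be the Gram matrix of the $w_i$. Its diagonal entries are $x_i=\ip c{w_i}$, so $X-xx^T$ is the Gram matrix of the projections of the $w_i$ onto $c^\perp$. Thus $X$ is feasible, and $\tr X=\tb(G)-s$. Finally,
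\[
\|X\|_F^2\le\frac{L^6}n\sum_{i,j\in[n]}\ip{u_i}{u_j}^2\le L^8 .\qedhere
\]
\end{proof}

\subsection{Averaging over a few vertices}

For a graph $\Gamma$ on $[n]$, let $\Gamma[m]$ be the subgraph induced on $[m]$. The next lemma shows that a symmetric function that is rarely nonzero loses most of its norm when we condition on $\Gamma[m]$.

\begin{lemma}\label{lem:smooth}
Let $\Gamma\sim G_{n,1/2}$. Let $f(\Gamma)$ be a real function that is invariant under permutations of the vertices $3,\dots,n$, and let $\mu=\Pr[f\ne0]$. For integers $2\le m\le n$ and $r\ge1$,
\[
\E\Big[\E\big[f\mid\Gamma[m]\big]^2\Big]\le\Big(3^{r^2}\sqrt\mu+(m/n)^r\Big)\,\E f^2 .
\]
\end{lemma}

\begin{proof}
The Fourier coefficients $\hat f(T)$ are indexed by sets $T$ of pairs of vertices. The left side is the sum of $\hat f(T)^2$ over those $T$ whose pairs all lie in $[m]$. Let $v(T)$ be the number of vertices in $\{3,\dots,n\}$ that $T$ touches. A uniformly random permutation of $\{3,\dots,n\}$ moves $T$ into $[m]$ with probability at most $(m/n)^{v(T)}$. Since $\hat f$ is invariant under these permutations, the left side is at most
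\[
\sum_T(m/n)^{v(T)}\hat f(T)^2 .
\]
The sets with $v(T)\ge r$ contribute at most $(m/n)^r\E f^2$. Every other set touches at most $r+1$ vertices in all, so $|T|\le r^2$. By Fact~\ref{f:bonami} and H\"older's inequality, these sets contribute at most $3^{r^2}(\E|f|^{4/3})^{3/2}\le3^{r^2}\sqrt\mu\,\E f^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:theta}}

Set
\[
r=\left\lfloor\frac{\sqrt{\ln n}}5\right\rfloor,\qquad
\delta=\frac{20\ln L}r=O\left(\frac{\ln\ln n}{\sqrt{\ln n}}\right),\qquad
m=\lfloor(1-\delta)n\rfloor,\qquad h=n^{-0.9}.
\]

\paragraph{Step 1: a symmetric choice of solution.}
For a graph $\Gamma$ on $[n]$, consider its feasible matrices of Frobenius norm at most $L^4$. They form a compact convex set that contains $0$. Among those of maximum trace, let $X(\Gamma)$ be the one of least Frobenius norm. It is unique, so relabeling the vertices of $\Gamma$ relabels $X(\Gamma)$ in the same way.

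Let $\Gamma\sim G_{n,1/2}$ and $\theta=\E\tr X(\Gamma)$. Since $\tb(\Gamma)\le n$ always, Lemmas~\ref{lem:typical} and~\ref{lem:small} give
\begin{equation}\label{eq:loss}
\E\,\tb(\Gamma)\le\theta+\sqrt n/L+1 .
\end{equation}

\paragraph{Step 2: averaging.}
For a graph $G$ on $[m]$, define $m\times m$ matrices $Z(G)$ and $S(G)$ by
\[
Z_{ij}(G)=\E\big[X_{ij}\mid\Gamma[m]=G\big],\qquad
S_{ij}(G)=\E\big[X_{ij}\mathbf 1_{\{i\ne j,\ |X_{ij}|>h\}}\mid\Gamma[m]=G\big],
\]
where $X=X(\Gamma)$. Then $Z(G)$ is feasible for $G$, $\|Z(G)\|_F\le L^4$, and $|Z_{ij}(G)-S_{ij}(G)|\le h$ for $i\ne j$. Let $z(G)$ be the diagonal of $Z(G)$. From now until the end of Step~4, $G\sim G_{m,1/2}$. By symmetry, $\E z_i(G)=\theta/n$ for every $i\in[m]$.

Apply Lemma~\ref{lem:smooth} to $f=X_{12}\mathbf 1_{\{|X_{12}|>h\}}$. By symmetry $\E f^2\le\E X_{12}^2\le L^8/(n(n-1))$, so Markov's inequality gives $\mu\le2L^8n^{-0.2}$. Since $3^{r^2}\le n^{0.05}$, we have $3^{r^2}\sqrt\mu\le L^{-20}$ for large $n$. Also $(m/n)^r\le e^{-\delta r}=L^{-20}$. All off-diagonal entries of $S(G)$ have the same distribution, and hence
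\begin{equation}\label{eq:large}
\E\|S(G)\|_F^2\le m(m-1)\cdot2L^{-20}\,\E f^2\le2L^{-12}.
\end{equation}

\paragraph{Step 3: a nearby graph.}
Let $\xi_i=\lfloor nz_i(G)\rfloor/n$. The vector $\xi$ is a function of $G$ with at most $(n+1)^m$ values. Conditioned on a value $a$, of probability $p_a>0$, the graph $G$ is uniform on a set of measure $p_a$. For each such $a$, use Fact~\ref{f:marton} to couple $G$ with a uniform graph $G'$ on $[m]$.

Since $G'$ is uniform given any value of $\xi$, we have $G'\sim G_{m,1/2}$, and $G'$ is independent of $\xi$. Let $D$ be the set of ordered pairs on which $G$ and $G'$ differ. By Jensen's inequality, and because the entropy of $\xi$ is at most $m\ln(n+1)$,
\begin{equation}\label{eq:dist}
\E|D|\le\sum_ap_a\,m\sqrt{\ln(1/p_a)}\le m\sqrt{m\ln(n+1)}\le n^{1.6}.
\end{equation}

\paragraph{Step 4: weak duality.}
Let $Y=Z(\overline{G'})$, with diagonal $y$. The complement $\overline{G'}$ is again a uniform graph, so $\E y_i=\theta/n$. The vector $y$ is nonnegative and independent of $\xi$. Therefore
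\[
\E\ip{z(G)}y\ge\E\ip\xi y=\ip{\E\xi}{\E y}\ge m\cdot\frac{\theta-1}n\cdot\frac\theta n .
\]
On the other hand, for $i\ne j$ the product $Z_{ij}(G)Y_{ij}$ vanishes unless $\{i,j\}$ is an edge of $G$ and not of $G'$. So~\eqref{eq:duality} and the Cauchy--Schwarz inequality give
\[
\ip{z(G)}y\le1+\|Y\|_F\Big(\sum_{(i,j)\in D}Z_{ij}(G)^2\Big)^{1/2}\le1+L^4\Big(h\sqrt{|D|}+\|S(G)\|_F\Big).
\]
By~\eqref{eq:large} and~\eqref{eq:dist}, the right side has expectation at most $1+L^4(n^{-0.1}+\sqrt2L^{-6})=1+O(L^{-2})$. Comparing the two estimates,
\[
\theta(\theta-1)\le\big(1+O(L^{-2})\big)\frac{n^2}m=(1+O(\delta))\,n .
\]
Thus $\theta\le(1+O(\delta))\sqrt n$. By~\eqref{eq:loss}, also $\E\,\tb(\Gamma)\le(1+O(\delta))\sqrt n$.

\paragraph{Step 5: the lower bound and concentration.}
Put $\tau=\tb(\Gamma)/\sqrt n$. By~\eqref{eq:lovasz}, $1/\tau\le\vartheta(\Gamma)/\sqrt n$, and the latter is distributed as $\tau$. Hence
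\[
0\le\E\,\frac{(\tau-1)^2}\tau=\E\tau+\E\frac1\tau-2\le2(\E\tau-1)\le O(\delta).
\]
This shows that $\E\tau\ge1$. By Markov's inequality, $(\tau-1)^2/\tau\le\sqrt\delta$ with probability $1-O(\sqrt\delta)$, and on this event $\tau=1+O(\delta^{1/4})$. \qed

\section{Lower bound on \texorpdfstring{$\rb(G)$ for $G\sim G_{n,1/2}$}{the spectral radius}}\label{app:radius}

For a symmetric matrix $B$, let $\|B\|_*=\sum_k|\lambda_k(B)|$ be its trace norm.

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $B$ be the $0/1$ adjacency matrix of $G$, with orthonormal eigenvectors $v_1,\dots,v_n$. For every $M\in\mathcal M_G$,
\begin{equation}\label{eq:trace}
2|E(G)|=\tr(MB)=\sum_k\lambda_k(B)\,v_k^TMv_k\le\rho(M)\,\|B\|_* .
\end{equation}

Let $J$ be the all-ones matrix. Then $A=2B-(J-I)$ is the matrix of Fact~\ref{f:wigner}, and $\|B\|_*\le\frac12\|A\|_*+n$. For every $K\ge2$ we have $|t|\le\min(|t|,K)+t^2/K$. Since $\sum_k\lambda_k(A)^2\le n^2$, Fact~\ref{f:wigner} gives
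\[
\limsup_{n\to\infty}\frac{\E\|A\|_*}{n^{3/2}}\le\frac1{2\pi}\int_{-2}^2|t|\sqrt{4-t^2}\,dt+\frac1K=\frac8{3\pi}+\frac1K .
\]
As $K$ is arbitrary, $\E\|B\|_*\le(\frac4{3\pi}+o(1))n^{3/2}$.

Adding or removing an edge changes each of $2|E(G)|$ and $\|B\|_*$ by at most $2$. By Fact~\ref{f:mcd} with $t=n^{5/4}$, with probability at least $1-2e^{-\sqrt n}$ we have both
\[
2|E(G)|\ge\Big(\frac12-o(1)\Big)n^2\qquad\text{and}\qquad\|B\|_*\le\Big(\frac4{3\pi}+o(1)\Big)n^{3/2}.
\]
On this event, \eqref{eq:trace} gives $\rho(M)\ge(3\pi/8-o(1))\sqrt n$ for all $M\in\mathcal M_G$.
\end{proof}

The diagonal of $M$ plays no part in~\eqref{eq:trace}. So the theorem also holds under the zero-diagonal convention used in the appendices of~\cite{FG25}.

\end{document}
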